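\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bc}{\mathbf{c}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Observability of a nonlocal ternary mixture through its evaporating
component: when does the solvent determine the morphology?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the solvent distribution in a periodic nonlocal
polymer--polymer--solvent model determines the morphology, up to exchanging
the polymers. In general it does not: for a specially constructed potential,
two different lamellar equilibria share their solvent. However, for every
nonconstant kernel and every fixed bounded control, the answer is positive for
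Baire generic physical initial data. The solvent on a short initial time
interval then determines the initial state, the evaporation rate and, up to a
constant, the kernel. Finally, for every bounded initial state with nonzero
interaction force, one arbitrarily weak local evaporation pulse with a straight
edge of irrational direction, applied after a period of free evolution,
reveals the whole current morphology from local solvent data.
\end{abstract}

\section{Introduction}
The active layer of an organic solar cell is made by drying a mixture of two
polymers and a solvent. Its quality depends on the
morphology\footnote{By the morphology we mean the field $m$ of Section
\ref{model}, the difference of the two polymer concentrations.} that forms in
the process. A continuum model for such mixtures was derived from the
Blume--Capel dynamics by Marra and Mourragui \cite{MM}, and Lyons, Cirillo and
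Muntean \cite{LCM} added evaporation to it. Recently, Kundu and Muntean
\cite{KM} posed an optimal control problem for this model. Its purpose is to
select morphologies, yet both its control and its tracking term involve only
the solvent.

This leads to our question: \emph{can the morphology be read from the
solvent?} We assume no knowledge of the initial state or of the interaction
potential.\footnote{If both are known, one inserts the observed $\phi$ in
\eqref{eq:m} and solves for $m$. In a quench, however, the morphology grows
out of fluctuations that are not known.} The solvent treats the two polymers
alike, so at best one recovers $m$ up to a global sign. The question is not
settled by linearizing at the symmetric mixture $m=0$, because the solvent
feels $m$ only through the divergence of a quadratic nonlocal expression. Our
answer has three parts and holds in every dimension $d\ge2$.
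\begin{itemize}
\item[(i)] For a suitable smooth, nonnegative, compactly supported potential,
stripes in which the two polymers alternate have exactly the same solvent as
stripes in which one polymer always dominates (Theorem \ref{thm:example}).
\item[(ii)] Such coincidences are exceptional. Fix a nonconstant kernel, an
evaporation rate and a bounded control. For Baire generic physical initial
data, the solvent on a short initial time interval determines these data (up
to the sign of $m$), the rate and the gradient of the kernel. If the control
vanishes, any open space-time window suffices (Theorem \ref{thm:generic}).
\item[(iii)] One explicit control removes the exceptions. After a period of
free evolution, switch on a constant source on one side of a hyperplane of
irrational direction, inside a small ball. The solvent in that ball determines
$\pm m$ in the whole domain at the switching time, provided the initial
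interaction force is not identically zero. This proviso is necessary (Theorem
\ref{thm:pulse}).
\end{itemize}
In (ii) and (iii), uniqueness holds among all bounded solutions, with no
smallness, closeness or genericity condition on the competing solution.

We know of no earlier identification result for this model. For related
nonlocal equations, Li, Liu and Lo \cite{LLL} recover interaction potentials of
multi-species systems from the final values of all components, given for all
initial data. Nickl, Pavliotis and Ray \cite{NPR} recover the potential of a
McKean--Vlasov equation, with rates, from one trajectory of the full state. They
need a known initial datum with a lower bound on its Fourier coefficients. See
\cite{Loman} for recovery from a steady state. Once the hidden state is found,
we obtain the kernel by the same deconvolution. For linear $2\times2$ parabolic
systems, coefficients have been determined from local observations of one
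component together with additional data at a fixed time \cite{CGR,BCGY}. In our
setting the system is nonlinear, there is a single experiment, and the second
component is never observed.

Two further ideas have precedents. That irregular initial data are informative
is a theme of \cite{NPR}. That a single input may separate all distinguishable
states goes back, for finite-dimensional analytic systems, to Sussmann
\cite{Sussmann}.

\subsection{Model equations}\label{model}
Let $d\ge2$ and let $\Omega=\prod_{j=1}^d(0,L_j)$ carry periodic boundary
conditions, so that $\Omega$ is a flat torus. The state equations of \cite{KM}
are
\begin{align}
\partial_t m&=\nabla\cdot[\nabla m-2\beta(\phi-m^2)(\nabla J*m)]
&&\text{in }(0,T)\times\Omega,\label{eq:m}\\
\partial_t\phi&=\nabla\cdot[\nabla\phi-2\beta m(1-\phi)(\nabla J*m)]
+\alpha(1-\phi)+\theta&&\text{in }(0,T)\times\Omega,\label{eq:phi}\\
m(0)&=m_0,\qquad\phi(0)=\phi_0&&\text{in }\Omega.\label{eq:ic}
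\end{align}
Here $1-\phi$ is the solvent concentration, $\alpha$ the evaporation rate,
$\theta$ the control, $\beta$ the inverse temperature and $J$ the potential.
We call \eqref{eq:m}--\eqref{eq:ic} problem $(\mathcal P)$. With
\[
s=1-\phi,\quad K=2\beta J,\quad b=\nabla K*m,\quad a=1-s-m^2,\quad
\cH=\partial_t-\Delta,
\]
the equations read
\begin{equation}\label{eq:short}
\cH m=-\nabla\cdot(ab),\qquad \cH s=\nabla\cdot(smb)-\alpha s-\theta .
\end{equation}
We call $K$ the kernel and $b$ the interaction force. The system is invariant
under $m\mapsto-m$ and under adding a constant to $K$. For a physical
potential, with $\min J=0$ and $\int_\Omega J=1$, the gradient $\nabla K$
determines both $\beta$ and $J$.

\subsection{Organization of this work}
Section 2 fixes the assumptions and collects the properties of bounded
solutions that we need. Section 3 contains the counterexample, the analysis
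near a jump of the initial solvent, the generic identification theorem, and
the pulse experiment. Section 4 lists some questions that remain open.

\section{Preliminaries}
\subsection{Notations}
Functions on $\Omega$ are identified with periodic functions on $\R^d$, and
$e^{t\Delta}$ is the heat semigroup of $\R^d$. We write
$\Lambda=\prod_j(2\pi/L_j)\mathbb Z$ and
$\widehat f(k)=\int_\Omega fe^{-ik\cdot x}\,dx$ for $k\in\Lambda$. The physical
initial data form the sets
\[
X=\{(m_0,\phi_0):|m_0|\le\phi_0\le1\text{ a.e.}\},\qquad
X_c=X\cap C(\Omega)^2 .
\]
We give $X$ the $L^2$ metric and $X_c$ the uniform metric. Both are complete.

A \emph{configuration} is a quadruple $\bc=(\alpha,K,m_0,\phi_0)$. Objects
belonging to a second configuration carry a tilde. We set
\[
\dist(\bc,\tilde\bc)=|\alpha-\tilde\alpha|+\|\nabla K-\nabla\tilde K\|_\infty
+\|\phi_0-\tilde\phi_0\|_{H^{-1}}+\min_\pm\|m_0\pm\tilde m_0\|_{H^{-1}}
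\]
and call two configurations \emph{equivalent} if this quantity vanishes.
Finally,
\[
\Phi(\zeta)=\frac1{\sqrt{4\pi}}\int_{-\infty}^\zeta e^{-y^2/4}\,dy,
\]
so that $\Phi(z/\sqrt t)$ is the heat flow of $\mathbf 1_{\{z>0\}}$.

\subsection{Working assumptions}
\begin{itemize}
\item[(A1)] $\alpha\ge0$, $K\in W^{2,\infty}(\Omega)$ and
$m_0,\phi_0\in L^\infty(\Omega)$.
\item[(A2)] $\theta\in L^\infty((0,T)\times\Omega)$.
\item[(A3)] $\nu$ is a unit vector that is neither parallel nor orthogonal to
any $k\in\Lambda\setminus\{0\}$.
\item[(A4)] There are $0<t_0<t_1\le T$, a number $\kappa\ne0$ and an open ball
$B\subset\Omega$ with centre $x_0$ such that
\[
\theta=0\ \text{ in }(0,t_0)\times\Omega,\qquad
\theta=\kappa\mathbf 1_{\{(x-x_0)\cdot\nu>0\}}\ \text{ in }(t_0,t_1)\times B .
\]
\end{itemize}
All configurations and controls below satisfy (A1) and (A2). Almost every
$\nu$ satisfies (A3), which on a square says that $\nu$ has irrational slope.
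Assumption (A4) is used only in Section \ref{sec:pulse}. It leaves $\theta$
free outside $B$ after time $t_0$, and $|\kappa|$, $B$ and $t_1-t_0$ may be
arbitrarily small.

\subsection{Concept of solution and basic properties}
\begin{definition}
A bounded solution of $(\mathcal P)$ on $[0,\tau]$ is a pair of bounded
functions $(m,\phi)$ such that $u=(m,s)$ satisfies
\begin{equation}\label{eq:mild}
u(t)=e^{t\Delta}u_0+\int_0^te^{(t-t')\Delta}
\big[\nabla\cdot F(u)-(0,\alpha s+\theta)\big](t')\,dt'
\end{equation}
for $0<t\le\tau$, where $F(u)=(-ab,smb)$.
\end{definition}
Such a solution is continuous for $t>0$, and $u(t)\to u_0$ in $L^2$ as
$t\downarrow0$. Every bounded weak solution is of this kind. For $\theta=0$,
data in $X$ and a symmetric, nonnegative, compactly supported $C^2$ potential
on a periodic cube, the weak solution is global and stays in $X$
\cite[Theorem 1.1]{LCM}. We do not rely on these bounds, since an additive
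control need not preserve them.

We use $\|\nabla e^{t\Delta}f\|_\infty\le Ct^{-1/2}\|f\|_\infty$ and the
singular Gr\"onwall lemma \cite[Lemma 7.1.1]{Henry}. The latter says that if
$y,\varepsilon\ge0$ are bounded on a finite interval and
$y(t)\le\varepsilon(t)+C\int_0^t(t-t')^{-1/2}y(t')\,dt'$, then
\begin{equation}\label{eq:gronwall}
y(t)\le\varepsilon(t)+C'\int_0^t(t-t')^{-1/2}\varepsilon(t')\,dt'.
\end{equation}
Convolving the first component of \eqref{eq:mild} with $\nabla K$ gives
\begin{equation}\label{eq:b}
b(t)=e^{t\Delta}b(0)-\int_0^te^{(t-t')\Delta}\,\nabla^2K*(ab)(t')\,dt' .
\end{equation}
Note that $b(0)\in C^1(\Omega)$, because $\nabla^2K*m_0$ is continuous.

Let $\cC_N$ be the set of configurations for which $\alpha$,
$\|K\|_{W^{2,\infty}}$, $\|m_0\|_\infty$ and $\|\phi_0\|_\infty$ are at most
$N$. We use $C^1$ convergence for the kernels and weak-$*$ convergence for the
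data. Then $\cC_N$ is compact and metrizable, and $\dist$ is continuous on
$\cC_N\times\cC_N$.

\begin{lemma}\label{lem:wp}
Fix $\theta$. Bounded solutions are unique. For every $N$ there is
$\tau_N\in(0,1/N]$ such that the configurations in $\cC_N$ have uniformly
bounded solutions on $[0,\tau_N]$. If $\bc_n\to\bc$ in $\cC_N$, then
$b_n(0)\to b(0)$ uniformly, and $u_n(t)\to u(t)$ uniformly on $\Omega$ for each
$t\in(0,\tau_N]$.
\end{lemma}
\begin{proof}
On bounded subsets of $L^\infty$, the map $F$ is Lipschitz in $u$ and in
$\nabla K$. Existence follows by contraction, and uniqueness from
\eqref{eq:gronwall}. The function $y=\|u_n-u\|_\infty$ satisfies
\eqref{eq:gronwall} with
\[
\varepsilon_n(t)=\|e^{t\Delta}(u_{n,0}-u_0)\|_\infty
+C\big(|\alpha_n-\alpha|+\|\nabla K_n-\nabla K\|_\infty\big).
\]
These functions are uniformly bounded and tend to zero for each $t>0$, so
dominated convergence applies. The functions $b_n(0)$ converge pointwise and
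are uniformly Lipschitz.
\end{proof}

\begin{lemma}\label{lem:analytic}
If $\theta=0$, a bounded solution on $[0,\tau]$ is real analytic in
$(0,\tau)\times\Omega$.
\end{lemma}
\begin{proof}
We use the parameter trick of Angenent \cite{Angenent}, with a translation
parameter as in \cite{EPS}. Fix $\tau'<\tau$. For real $(\lambda,\xi)$ near
$(1,0)\in\R\times\R^d$, the function $v(t,x)=u(\lambda t,x+t\xi)$ solves
\[
v(t)=e^{\lambda t\Delta}u_0+\int_0^te^{\lambda(t-t')\Delta}
\big[\xi\cdot\nabla v+\lambda\nabla\cdot F(v)-\lambda(0,\alpha v_2)\big]\,dt'
\]
on $(0,\tau']$, because convolution commutes with translations. Consider this
equation in the space of bounded continuous $\mathbb C^2$-valued functions on
$(0,\tau']\times\Omega$. For complex $\lambda$ with $|\lambda-1|<1/2$, the heat
kernel at time $\lambda t$ and its gradient have $L^1$ norms at most $C$ and
$Ct^{-1/2}$. As $F$ is polynomial, the right side is holomorphic in
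$(\lambda,\xi,v)$. Its derivative in $v$ is a Volterra operator with kernel
bounded by $C(t-t')^{-1/2}$, so it has spectral radius zero.

The implicit function theorem gives a solution that is holomorphic in
$(\lambda,\xi)$. For real parameters it equals $u(\lambda t,x+t\xi)$, by
uniqueness. Evaluation at a fixed $(t,x)$ with $t>0$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:identity}
Let two bounded solutions have the same $\phi$ and the same control in an open
cylinder $I\times\omega$. Then, for every $t\in I$,
\begin{equation}\label{eq:identity}
\nabla\cdot(sG)=(\alpha-\tilde\alpha)s\quad\text{in }\mathcal D'(\omega),
\qquad G:=mb-\tilde m\tilde b .
\end{equation}
If $I\times\omega=(0,\tau)\times\Omega$, then $\phi_0=\tilde\phi_0$ and
\eqref{eq:identity} holds also at $t=0$. If moreover $\int_\Omega s_0\ne0$,
then $\alpha=\tilde\alpha$.
\end{lemma}
\begin{proof}
Subtract the two equations for $s$ and use continuity in time with values in
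$L^2$. For the last claim, integrate \eqref{eq:identity} over $\Omega$ at $t=0$.
\end{proof}

\section{Identification from the solvent}
\subsection{Two morphologies with the same solvent}
There is a trivial obstruction to identification. If $\nabla K*m_0\equiv0$,
then $m=e^{t\Delta}m_0$ and $\cH s=-\alpha s-\theta$. In that case no control
can distinguish $m_0$ from any constant. The next result shows that this is
not the only obstruction.

\begin{theorem}\label{thm:example}
There are $\beta>0$, an even nonnegative $J\in C^\infty(\Omega)$ with
$\int_\Omega J=1$ and support in any prescribed neighbourhood of the origin,
and real analytic functions $m_1,m_2,\phi$ with
\[
|m_1|<m_2<\phi<1,\qquad\int_\Omega m_1=0,\qquad\nabla J*m_i\not\equiv0,
\]
such that $(m_1,\phi)$ and $(m_2,\phi)$ are stationary solutions for
$\alpha=0$, $\theta=0$. For $\alpha>0$, both are stationary solutions for the
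common control $\theta=-\alpha(1-\phi)$.
\end{theorem}
\begin{proof}
\emph{Step 1: the profiles.} For $c>0$ and a function $U$, put
\begin{equation}\label{eq:gibbs}
s=\frac{c}{c+\cosh U},\qquad m=\frac{\sinh U}{c+\cosh U}.
\end{equation}
Then $|m|<\phi<1$, $\nabla m=a\nabla U$ and $\nabla s=-sm\nabla U$. So
\eqref{eq:gibbs} is stationary whenever $\nabla K*m=\nabla U$ and
$\alpha s+\theta=0$.

Let $\lambda>0$ and $R=2+\lambda$. For $y\in\R$ set
\[
U_2=R-\lambda\cos2y,\qquad
g=\frac{\sinh(2\lambda\sin^2y)\,\sinh(4+2\lambda\sin^2y)}{\sin^2y},\qquad
P=\sqrt g\,\sin y .
\]
The function $g$ is entire and positive on $\R$, and
$P^2=\cosh^2U_2-\cosh^22$. Define
\[
U_1=\log\frac{\cosh U_2+P}{\cosh2},\quad\text{so that}\quad
\cosh U_1=\frac{\cosh U_2}{\cosh2},\quad\sinh U_1=\frac P{\cosh2}.
\]
Use \eqref{eq:gibbs} with $(U,c)=(U_1,\cosh R/\cosh2)$ and with
$(U,c)=(U_2,\cosh R)$. Both give the same $s$, while
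\[
m_1=\frac P{\cosh R+\cosh U_2},\qquad m_2=\frac{\sinh U_2}{\cosh R+\cosh U_2}.
\]
Thus $|m_1|<m_2$. The functions $m_1,U_1$ are odd and contain only odd Fourier
modes. The functions $m_2,U_2$ are even and contain only even modes. We shall
use the odd and the even modes of one kernel separately.

\emph{Step 2: nonvanishing coefficients.} For odd $k$, the integral
$\int_0^\pi m_1\sin ky\,dy$ is real analytic in $\lambda>0$. As
$\lambda\to\infty$, $m_1$ tends boundedly to $\mathbf 1_{(\pi/4,3\pi/4)}$
a.e.\ in $(0,\pi)$, so the integral tends to $2\cos(k\pi/4)/k\ne0$. Avoiding
countably many values, we fix $\lambda$ with $\widehat m_1(k)\ne0$ for all odd
$k$. (In this proof, Fourier coefficients refer to the period $2\pi$ in $y$.)
Also $\widehat m_2(2)\ne0$, because $m_2$ is a strictly decreasing function of
$\cos2y$.

\emph{Step 3: decay of $\widehat U_1/\widehat m_1$.} Define $\eta>0$ by
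$\sinh2\eta=\pi/\lambda$. The strip $|\operatorname{Im}y|\le\eta$ is the
preimage under $\cos2y$ of the filled ellipse $E$ with centre $0$, real
semi-axis $(1+\pi^2/\lambda^2)^{1/2}$ and imaginary semi-axis $\pi/\lambda$.
The zeros of $g$ satisfy
\[
\cos2y=1+\frac{i\pi n}\lambda\quad(n\in\mathbb Z\setminus\{0\})
\qquad\text{or}\qquad
\cos2y=1+\frac{4+i\pi n}\lambda\quad(n\in\mathbb Z).
\]
All these values lie outside $E$. The zeros of $\cosh R+\cosh U_2$ satisfy
$\cos2y=i\pi n/\lambda$ or $\cos 2y=(2R+i\pi n)/\lambda$ with $n$ odd. Of these
values only $\pm i\pi/\lambda$ lie in $E$.

Hence, for some $\eta'>\eta$, the function $P$ is holomorphic near the strip
$|\operatorname{Im}y|\le\eta'$. So is $U_1$, since
$(\cosh U_2+P)(\cosh U_2-P)=\cosh^22\ne0$. If $\eta'$ is close to $\eta$, the
only poles of $m_1$ in the upper half of this strip are
$y_j=\pi/4+j\pi/2+i\eta$. At these points $P^2=\cosh^2R-\cosh^22>0$, and the
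derivative of the denominator is $\pm2\lambda\sinh R\cosh2\eta$. So the poles
are simple, with real nonzero residues $r_j$, and $r_{j+2}=-r_j$. Shifting the
contour gives, for odd $k>0$,
\[
\int_0^{2\pi}m_1e^{iky}\,dy
=4\pi i\,e^{ik\pi/4}(r_0+i^kr_1)\,e^{-k\eta}+O(e^{-k\eta'}),
\]
where $|r_0+i^kr_1|^2=r_0^2+r_1^2>0$. As
$\widehat U_1(k)=O(e^{-|k|\eta'})$, the ratios
$\widehat U_1(k)/\widehat m_1(k)$ decay exponentially.

\emph{Step 4: the kernel.} Define a $2\pi$-periodic function $Q$ by
$\widehat Q(k)=\widehat U_1(k)/\widehat m_1(k)$ for odd $k$,
$\widehat Q(\pm2)=\widehat U_2(2)/\widehat m_2(2)$, and $\widehat Q(k)=0$ for
even $|k|\ge4$. Choose $\widehat Q(0)$ so large that $Q>0$. Then $Q$ is real,
even and smooth, and $Q*m_i-U_i$ is constant for $i=1,2$.

Take even nonnegative functions $\chi\in C_c^\infty(\R)$ and
$\psi\in C_c^\infty(\R^{d-1})$ with $\sum_j\chi(y+2\pi j)=1$ and $\int\psi=1$.
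For $\ell\in(2\pi/L_1)\mathbb N$ let
\[
K(x)=\ell\,Q(\ell x_1)\,\chi(\ell x_1)\,\psi(x_2,\dots,x_d).
\]
Its support is small if $\ell$ is large and $\psi$ has small support. On
$2\pi$-periodic functions of $y=\ell x_1$, convolution with $K$ equals periodic
convolution with $Q$. It remains to set $\beta=\frac12\int K$ and
$J=K/(2\beta)$, and to evaluate the profiles at $y=\ell x_1$.
\end{proof}

\subsection{Structure near a jump of the initial solvent}
The next lemma is the key to the generic result. It shows that a jump of the
initial solvent measures the size of the normal force, although the competing
datum $\tilde m_0$ is only bounded.

\begin{lemma}\label{lem:edge}
Let two bounded solutions have the same $\alpha$, $\theta$ and $\phi$ in
$(0,\tau)\times\Omega$. Suppose that, near a point $x_0$,
\[
m_0=M,\qquad s_0=s_-+\delta\,\mathbf 1_{\{(x-x_0)\cdot\nu>0\}},
\]
with a unit vector $\nu$ and constants $M\ne0$, $s_->0$, $\delta>0$. Then
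\[
|\nu\cdot\tilde b(0,x_0)|=|\nu\cdot b(0,x_0)| .
\]
\end{lemma}
\begin{proof}
Take $x_0=0$ and write $z=\nu\cdot x$. Put $p=b(0,0)$, $q=\nu\cdot p$ and
$A=\nabla b(0,0)$, and define $\tilde p,\tilde q,\tilde A$ likewise. Let
$S(t,z)=s_-+\delta\Phi(z/\sqrt t)$.

\emph{Step 1: rescaling.} For any function $f$ let $f^r(t,x)=f(r^2t,rx)$. Then
\begin{equation}\label{eq:scaled}
\cH m^r=-r\nabla\cdot(a^rb^r),\qquad
\cH s^r=r\nabla\cdot(s^rm^rb^r)-r^2(\alpha s^r+\theta^r)
\end{equation}
in the mild sense on $\R^d$, and the same holds with tildes. Hence $m^r\to M$
and $s^r\to S$ pointwise for $t>0$ as $r\downarrow0$. By \eqref{eq:b},
$b(t)=e^{t\Delta}b(0)+O(t)$. Since $b(0)\in C^1$, it follows that
\begin{equation}\label{eq:exp1}
\frac{b^r-p}r\to Ax,\qquad\frac{\tilde b^r-\tilde p}r\to\tilde Ax
\end{equation}
locally uniformly.

The rescaled initial data of the first solution equal $M$ and $S(0,\cdot)$ on a
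ball of radius comparable to $1/r$. Their heat flows thus differ from $M$ and
$S$ by $o(r)$, locally uniformly. Dominated convergence in the Duhamel formula
for \eqref{eq:scaled} now gives
\begin{equation}\label{eq:exp2}
\frac{m^r-M}r\to qtS_z,\qquad\frac{s^r-S}r\to\sigma:=MqtS_z,
\end{equation}
pointwise and locally boundedly for $t>0$. Here we used
$\int_0^te^{(t-t')\Delta}S_z(t')\,dt'=tS_z(t)$.

Along a subsequence, $\tilde m^r(0)$ converges weakly-$*$. Then $\tilde m^r$
converges pointwise for $t>0$ to a bounded solution $\tilde M$ of the heat
equation. By Lemma \ref{lem:identity},
\begin{equation}\label{eq:constraint}
\nabla\cdot(s^r\tilde m^r\tilde b^r)=\nabla\cdot(s^rm^rb^r),
\end{equation}
and in the limit
\begin{equation}\label{eq:zero}
\tilde p\cdot\nabla(S\tilde M)=MqS_z .
\end{equation}
If $\tilde q=0$, then $z$ is constant along $\ell\mapsto x+\ell\tilde p$. So
the bounded function $S\tilde M$ has the constant derivative $MqS_z$ along this
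path. As $MS_z\neq0$, we get $q=0$ and are done. From now on $\tilde q\ne0$.

\emph{Step 2: elimination.} Put $\rho=S_z/S$ and
\[
Yw=\frac{\tilde p\cdot\nabla(Sw)}{\tilde qS}
=\frac{\tilde p\cdot\nabla w}{\tilde q}+\rho w,\qquad
Zw=\nu\cdot\nabla w-\rho w .
\]
From $\cH\log S=\rho^2$ we get $\cH\rho=2\rho\rho_z$. Therefore
\[
\cH Y-Y\cH=-2\rho_zZ,\qquad ZY-YZ=2\rho_z .
\]
Let $O=\{(t,x):t>0,\ \rho_z\ne0\}$. This open set is nonempty, because $\rho$
is positive and tends to zero as $|z|\to\infty$. It is invariant under
translations orthogonal to $\nu$ and under parabolic dilations. On $O$, solve
the first commutator relation for $Z$ and insert the result in the second. This
yields linear differential operators $P_1,P_2$ with smooth coefficients on $O$
such that
\begin{equation}\label{eq:elim}
w=P_1(\cH w)+P_2(Yw)\qquad\text{for all }w\in\mathcal D'(O).
\end{equation}
Let $M_*=Mq/\tilde q$. By \eqref{eq:zero}, both $\cH$ and $Y$ annihilate
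$\tilde M-M_*$. Hence $\tilde M=M_*$ in $O$.

\emph{Step 3: the next order.} Set $w^r=(\tilde m^r-M_*)/r$. By
\eqref{eq:scaled},
\[
\cH w^r=-\nabla\cdot(\tilde a^r\tilde b^r)\to\tilde qS_z
\quad\text{in }\mathcal D'(O).
\]
By \eqref{eq:exp1} and \eqref{eq:exp2}, we have in $L^1_{loc}(O)$
\begin{align*}
r^{-1}(s^rm^rb^r-SMp)&\to M\sigma p+qtSS_z\,p+MS\,Ax,\\
r^{-1}(s^r\tilde m^r\tilde b^r-SM_*\tilde p)-Sw^r\tilde p
&=r^{-1}\tilde m^r(s^r\tilde b^r-S\tilde p)
\to M_*\sigma\tilde p+M_*S\,\tilde Ax .
\end{align*}
The vector $Mp-M_*\tilde p$ is orthogonal to $\nu$, so its products with $S$
and with $\sigma$ are divergence free. With $A_*=MA-M_*\tilde A$, equation
\eqref{eq:constraint} thus gives
\[
\tilde qS\,Yw^r\to q^2(tSS_z)_z+\nabla\cdot(SA_*x)
\quad\text{in }\mathcal D'(O).
\]
Since both $\cH w^r$ and $Yw^r$ converge, \eqref{eq:elim} shows that $w^r$
converges in $\mathcal D'(O)$ to some $w$. No prior bound on $w^r$ is needed
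for this. Put
\[
v=\tilde q\,(w-\tilde qtS_z)-\nu\cdot A_*x,\qquad D=q^2-\tilde q^2,\qquad
\gamma=\operatorname{tr}A_*-\frac{\nu\cdot A_*\tilde p}{\tilde q}.
\]
Using $\cH(tS_z)=S_z$, we find
\begin{equation}\label{eq:over}
\cH v=0,\qquad S\,Yv=D\,(tSS_z)_z+\gamma S\qquad\text{in }O .
\end{equation}

\emph{Step 4: system \eqref{eq:over} forces $D=0$.} The distribution $v$ is
smooth, and by \eqref{eq:elim} it is the only solution of \eqref{eq:over}. The
system is invariant under translations orthogonal to $\nu$ and under
$v\mapsto\lambda^{-1}v(\lambda^2t,\lambda x)$. Hence
$v=\sqrt t\,W(z/\sqrt t)$, where $2W''+\zeta W'-W=0$ on some open interval.
There
\[
W=c_1\zeta+c_2\Psi,\qquad\Psi=\zeta\Phi+2\Phi',\qquad\Psi'=\Phi .
\]
At $t=1$ the second equation of \eqref{eq:over} reads
$(SW)'=D(SS')'+\gamma S$. Integrating it, we obtain
\begin{equation}\label{eq:entire}
(s_-+\delta\Phi)(c_1\zeta+c_2\Psi)
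=D\delta\,(s_-+\delta\Phi)\Phi'+\gamma(s_-\zeta+\delta\Psi)+c_3 .
\end{equation}
Both sides are entire, so \eqref{eq:entire} holds on $\mathbb C$.

Let $\zeta=iy$ and $y\to+\infty$. Then $\Phi'=(4\pi)^{-1/2}e^{y^2/4}$.
Integration along the imaginary axis shows that $|\Phi|\to\infty$,
$\Phi/\Phi'\to0$ and $\Psi/\Phi'\to0$. Dividing \eqref{eq:entire} by
$\Phi\Phi'$ and passing to the limit gives $0=D\delta^2$.
\end{proof}

\subsection{Identification for generic initial data}
\begin{theorem}\label{thm:generic}
Fix $\alpha$, a nonconstant $K$ and $\theta$ as in (A1)--(A2). There is a dense
$G_\delta$ set $\mathcal R\subset X$, for which $\mathcal R\cap X_c$ is also a
dense $G_\delta$ set in $X_c$, with the following property. Let
$\bc=(\alpha,K,m_0,\phi_0)$ with $(m_0,\phi_0)\in\mathcal R$, and let
$\tilde\bc$ be any configuration. If their bounded solutions for the control
$\theta$ satisfy
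\[
\tilde\phi=\phi\quad\text{in }(0,\tau)\times\Omega\quad\text{for some }\tau>0,
\]
then
\[
\tilde\alpha=\alpha,\qquad\nabla\tilde K=\nabla K,\qquad
\tilde\phi_0=\phi_0,\qquad\tilde m_0=\pm m_0 .
\]
If $\theta=0$, it suffices that $\tilde\phi=\phi$ in some nonempty open
space-time set.
\end{theorem}
\begin{proof}
The last assertion follows from the first by Lemma \ref{lem:analytic}.

\emph{Step 1: the exceptional sets.} Choose $N_0$ with
$\{(\alpha,K)\}\times X\subset\cC_{N_0}$. For $N\ge N_0$, call
$\tilde\bc\in\cC_N$ an \emph{$N$-competitor} of $(m_0,\phi_0)\in X$ if
\[
\tilde\phi=\phi\ \text{ in }(0,\tau_N)\times\Omega,\qquad
\dist(\bc,\tilde\bc)\ge1/N .
\]
Let $\mathcal E_N\subset X$ be the set of data that have an $N$-competitor. If
data in $\mathcal E_N$ converge weakly-$*$, a subsequence of their competitors
converges in $\cC_N$. By Lemma \ref{lem:wp}, the limit is an $N$-competitor of
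the limiting data. Thus $\mathcal E_N$ is weakly-$*$ closed. In particular it
is closed in $X$, and $\mathcal E_N\cap X_c$ is closed in $X_c$.

Since $\tau_N\to0$, the set $\mathcal R=X\setminus\bigcup_N\mathcal E_N$ has
the required identification property. By Baire's theorem it remains to show
that $\mathcal E_N$ has empty interior in $X$, and $\mathcal E_N\cap X_c$ in
$X_c$.

\emph{Step 2: a dense class.} Fix $\nu$ as in (A3). Consider the smooth data
such that $|m_0|<\phi_0<1$, no Fourier coefficient of $m_0$ vanishes, and $0$
is a regular value of
\[
f=\nu\cdot\nabla K*m_0 .
\]
These data are dense in $X$ and in $X_c$. Indeed, the first two properties are
obtained by a convex combination with $(0,\frac12)$, mollification, and a small
rapidly decaying change of the Fourier coefficients. For the third, choose
$k\ne0$ with $\widehat K(k)\ne0$ and add
$y_1\cos(k\cdot x)+y_2\sin(k\cdot x)$ to $m_0$. As $\nu\cdot k\ne0$, the
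derivative of $f(x)$ with respect to $y=(y_1,y_2)$ is nonzero at every $x$. By
the parametric Sard theorem, almost every small $y$ will do.

Suppose that a datum $(m_0,\phi_0)$ of this class is an interior point in either
of the two senses. Then $\mathcal E_N$ contains every element of $X$ that is
sufficiently close to it in $L^\infty$. In the case of $X_c$, this follows by
mollifying such an element and using that $\mathcal E_N$ is weakly-$*$ closed.

\emph{Step 3: inserting jumps.} For each $n$ choose a finite $1/n$-dense set
$E_n\subset\Omega$. Around its points $x_j$ choose disjoint balls on which
$m_0$ and $s_0$ oscillate by less than $1/n$. In each ball replace $m_0$ by a
nonzero constant within $1/n$ of $m_0(x_j)$, and replace $s_0$ by
$s_0(x_j)+n^{-1}\mathbf 1_{\{(x-x_j)\cdot\nu>0\}}$.

The new data converge uniformly to $(m_0,\phi_0)$. For large $n$ they lie in
$X$, so they have $N$-competitors $\tilde\bc_n$. Lemma \ref{lem:identity} gives
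$\tilde\alpha_n=\alpha$, and Lemma \ref{lem:edge} gives
$|\nu\cdot\tilde b_n(0)|=|\nu\cdot b_n(0)|$ on $E_n$. Passing to a subsequence
and using Lemma \ref{lem:wp}, we obtain an $N$-competitor $\tilde\bc$ of
$(m_0,\phi_0)$ with $\tilde\alpha=\alpha$, $\tilde\phi_0=\phi_0$ and
\[
|\tilde f|=|f|\quad\text{in }\Omega,\qquad
\tilde f:=\nu\cdot\tilde b(0)\in C^1(\Omega).
\]

\emph{Step 4: conclusion.} The sign $\tilde f/f$ is locally constant on
$\{f\ne0\}$. The set $\{f=0\}$ is a hypersurface on which $\nabla f\ne0$, so
the continuity of $\nabla\tilde f$ forces the same sign on both of its sides.
As $\Omega$ is connected, $\tilde f=\pm f$ with one global sign. Replacing
$\tilde m_0$ by $-\tilde m_0$ if necessary, we may assume $\tilde f=f$.

Put $V=K*m_0$, which is smooth. Since $\nu\cdot k\ne0$ for all
$k\in\Lambda\setminus\{0\}$, the function $\tilde K*\tilde m_0-V$ is constant.
So $\tilde b(0)=\nabla V$, and \eqref{eq:identity} at $t=0$ becomes
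\[
\nabla\cdot(w\nabla V)=0,\qquad w=s_0(m_0-\tilde m_0)\in L^\infty(\Omega).
\]
Let $T_\ell$ be the flow of $\nabla V$. For smooth $\psi$,
\[
\frac d{d\ell}\int_\Omega w\,\psi\circ T_\ell\,dx
=\int_\Omega w\nabla V\cdot\nabla(\psi\circ T_\ell)\,dx=0 .
\]
Thus the measure $w\,dx$ is invariant under the diffeomorphisms $T_\ell$, and
so is its total variation $|w|\,dx$. Differentiating
$\int|w|\,V\circ T_\ell\,dx$ at $\ell=0$ gives $\int|w||\nabla V|^2dx=0$. As
$f\ne0$ a.e.\ and $s_0>0$, we conclude that $\tilde m_0=m_0$.

Finally $\nabla(\tilde K-K)*m_0=0$ and no Fourier coefficient of $m_0$
vanishes, so $\nabla\tilde K=\nabla K$. Hence $\dist(\bc,\tilde\bc)=0$, which
contradicts $\dist(\bc,\tilde\bc)\ge1/N$.
\end{proof}

As a consequence, a tracking term of the kind used in \cite{KM}, with the
observed solvent as its target, controls the morphology.

\begin{corollary}\label{cor:stab}
Let $\bc$ be as in Theorem \ref{thm:generic}, with $\bc\in\cC_N$, and let
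$0<\tau\le\tau_N$. If $\tilde\bc_n\in\cC_N$ and the solutions for the control
$\theta$ satisfy $\int_0^\tau\!\int_\Omega|\tilde\phi_n-\phi|^2\,dx\,dt\to0$,
then
\[
\dist(\bc,\tilde\bc_n)\to0,\qquad
\min_\pm\|\tilde m_n(t)\pm m(t)\|_\infty\to0\quad\text{for each }
t\in(0,\tau_N].
\]
\end{corollary}
\begin{proof}
By Lemma \ref{lem:wp} and Theorem \ref{thm:generic}, every limit point of
$(\tilde\bc_n)$ in the compact set $\cC_N$ is equivalent to $\bc$. Both claims
follow from this and Lemma \ref{lem:wp}.
\end{proof}

\subsection{Identification by a single pulse}\label{sec:pulse}
We now let the control create the edge. This removes the genericity assumption
from the recovery of the morphology.

\begin{theorem}\label{thm:pulse}
Let $\bc$ and $\tilde\bc$ have bounded solutions on $[0,t_1]$ for controls that
satisfy (A3)--(A4) with the same $t_0,t_1,\kappa,B,\nu$. Assume that
$\nabla K*m_0\not\equiv0$ and that
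\[
\tilde\phi=\phi\quad\text{in }(t_0,t_1)\times B .
\]
\begin{itemize}
\item[(i)] Then $\tilde\alpha=\alpha$ and, on all of $\Omega$ and with one sign,
\[
\tilde\phi(t_0)=\phi(t_0),\qquad\tilde m(t_0)=\pm m(t_0),\qquad
\tilde b(t_0)=\pm b(t_0).
\]
\item[(ii)] If $\nabla\tilde K=\nabla K$, the two configurations are
equivalent.
\item[(iii)] If $\widehat m_0(k)\ne0$ for all $k\ne0$, and $t_0$ avoids a
countable set that depends only on $\bc$, then $\nabla\tilde K=\nabla K$ holds
automatically.
\end{itemize}
\end{theorem}
As noted before Theorem \ref{thm:example}, the condition
$\nabla K*m_0\not\equiv0$ is necessary for any control. If the uncontrolled
solution is bounded up to $t_0$, Lemma \ref{lem:wp} provides the controlled one
for $t_1$ close to $t_0$. Strict physical bounds at $t_0$ persist for such
$t_1$, by continuity.

\begin{proof}
Write $z=(x-x_0)\cdot\nu$, $\Gamma=B\cap\{z=0\}$, $h=t-t_0$ and
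\[
\Theta(t)=\int_{t_0}^te^{(t-t')\Delta}\theta(t')\,dt' .
\]
Let $\bar u$ be the solution for $\bc$ with zero control. It equals $u$ up to
$t_0$, exists slightly beyond $t_0$, and is analytic for $t>0$ by Lemma
\ref{lem:analytic}. The same applies to $\tilde\bc$.

\emph{Step 1: the solvent determines $m\,\nu\cdot b$ on the edge.} We use the
smoothing estimates
\[
\|\nabla e^{t\Delta}f\|_{C^{\mu+3/4}}\le Ct^{-7/8}\|f\|_{C^\mu}\quad
(\mu=0,\tfrac34,\tfrac32),\qquad
\|e^{t\Delta}f\|_{C^{3/2}}\le Ct^{-3/4}\|f\|_\infty ,
\]
valid for $t\le T$. The map $F$ preserves each $C^\mu$. Restarting
\eqref{eq:mild} at positive times before $t_0$, we find that $u$ is bounded in
$C^{3/4}$ and then in $C^{3/2}$, locally uniformly for $t>0$. One more
application shows that $m(t)$, $b(t)$ and $s(t)+\Theta(t)$ belong to
$C^{9/4}(\Omega)$ for $t\in(t_0,t_1)$. The same holds with tildes, so
$G(t)\in C^2$.

On $\R^d$ and for $t\in(t_0,t_1)$, the difference
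$\theta-\kappa\mathbf 1_{\{z>0\}}$ is bounded and vanishes in $B$. Hence, up to
a function that is smooth in $x\in B$, $\Theta$ equals
$\kappa\int_0^h\Phi(z/\sqrt{t'})\,dt'$. The second $z$-derivative of the latter
is $\kappa\Phi(z/\sqrt h)-\kappa\mathbf 1_{\{z>0\}}$. With $z_+=\max\{z,0\}$,
this gives
\[
\nabla s(t)-\kappa z_+\nu\in C^1(B).
\]
By \eqref{eq:identity},
$G\cdot\nabla s=(\alpha-\tilde\alpha)s-s\nabla\cdot G\in C^1(B)$. Therefore
$z_+\,\nu\cdot G\in C^1(B)$. The normal derivative of this function jumps by
$\nu\cdot G$ across $\Gamma$, so
\begin{equation}\label{eq:trace}
m\,\nu\cdot b=\tilde m\,\nu\cdot\tilde b\qquad\text{on }(t_0,t_1)\times\Gamma .
\end{equation}

\emph{Step 2: short-time expansion on the edge.} Subtract the Duhamel formulas
for $u$ and $\bar u$, started at $t_0$. By \eqref{eq:gronwall},
$u-\bar u=O(h)$ in $L^\infty$. Inserting this bound in these formulas and in
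\eqref{eq:b}, we get
\begin{equation}\label{eq:orders}
m-\bar m=O(h^{3/2}),\qquad s-\bar s=-\Theta+O(h^{3/2}),\qquad
b-\bar b=O(h^2).
\end{equation}
Put $b_*=b(t_0)$. Since $\Theta=O(h)$ and $\bar b=b_*+O(h)$, we have
$ab-\bar a\bar b=\Theta b_*+O(h^{3/2})$. Thus
\[
(m-\bar m)(t)=-\int_{t_0}^te^{(t-t')\Delta}\nabla\cdot(\Theta(t')b_*)\,dt'
+O(h^2).
\]
Evaluate this at $x\in\Gamma$. The function $b_*$ is Lipschitz, and the first
absolute moment of the gradient of the heat kernel does not depend on time. So
replacing $b_*$ by the constant $b_*(x)$ costs $O(h^2)$. By the semigroup
property,
\[
(m-\bar m)(t,x)=-b_*(x)\cdot\int_0^ht'\,
\big[\nabla e^{t'\Delta}\theta(t-t')\big](x)\,dt'+O(h^2).
\]
By (A4), the bracket equals $\kappa(4\pi t')^{-1/2}\nu+O(1)$, with a constant
that may depend on $x$. Together with \eqref{eq:orders}, this gives
\begin{equation}\label{eq:expansion}
(m\,\nu\cdot b)(t,x)=(\bar m\,\nu\cdot\bar b)(t,x)
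-\frac{\kappa}{3\sqrt\pi}\,\big(\nu\cdot b(t_0,x)\big)^2h^{3/2}+O(h^2).
\end{equation}
The first term on the right is smooth in $t$, and the same expansion holds with
tildes. Comparing the coefficients of $h^0$ and $h^{3/2}$ in \eqref{eq:trace},
we find
\begin{equation}\label{eq:two}
m\,\nu\cdot b=\tilde m\,\nu\cdot\tilde b,\qquad
(\nu\cdot b)^2=(\nu\cdot\tilde b)^2\qquad\text{on }\{t_0\}\times\Gamma .
\end{equation}

\emph{Step 3: from the edge to the torus.} At time $t_0$ all functions in
\eqref{eq:two} are periodic and real analytic on $\R^d$. So \eqref{eq:two}
extends to the hyperplane $x_0+\nu^\perp$. No nonzero $k\in\Lambda$ is parallel
to $\nu$, hence no nontrivial character of $\Omega$ is trivial on $\nu^\perp$.
The image of the hyperplane is therefore dense in $\Omega$, and \eqref{eq:two}
holds on all of $\{t_0\}\times\Omega$.

A product of two analytic functions on $\Omega$ vanishes only if one factor
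does. Hence $\nu\cdot\tilde b(t_0)=\pm\nu\cdot b(t_0)$ with one sign. Both
forces are gradients of periodic functions, and $\nu\cdot k\ne0$ for $k\ne0$,
so $\tilde b(t_0)=\pm b(t_0)$.

We claim that $\nu\cdot b(t_0)\not\equiv0$. Otherwise $b(t_0)\equiv0$. Then
$\bar m$ follows the heat flow after $t_0$, and $\bar b$ vanishes there. By
analyticity in time $\bar b\equiv0$ for all $t>0$, contrary to
$\nabla K*m_0\not\equiv0$. The first identity in \eqref{eq:two} now gives
$\tilde m(t_0)=\pm m(t_0)$, with the same sign. Also $\tilde\phi(t_0)=\phi(t_0)$
in $B$ by continuity, and in $\Omega$ by analyticity.

\emph{Step 4: the remaining unknowns.} By Step 3, $\|G(t)\|_\infty\to0$ as
$t\downarrow t_0$. For $\psi\in C_c^\infty(B)$, \eqref{eq:identity} gives
\[
|\alpha-\tilde\alpha|\,\Big|\int s\psi\,dx\Big|
\le\|s\|_\infty\|G\|_\infty\|\nabla\psi\|_{L^1}.
\]
If $s(t_0)\not\equiv0$, analyticity lets us choose $\psi$ with
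$\int s(t_0)\psi\ne0$. If $s(t_0)\equiv0$, then $\bar s\equiv0$ after $t_0$,
and \eqref{eq:orders} gives $\|s\|_\infty=O(h)$ and
$h^{-1}\int s\psi\to-\kappa\int_{\{z>0\}}\psi$. We then choose $\psi$ so that
this limit is nonzero. In both cases, letting $h\downarrow0$ yields
$\tilde\alpha=\alpha$. This proves (i).

If $\nabla\tilde K=\nabla K$, the two uncontrolled solutions solve the same
equations and agree at $t_0$, up to the sign of $m$. They agree in this sense
after $t_0$ by uniqueness, before $t_0$ by analyticity, and at $t=0$ by
continuity in $L^2$. This proves (ii).

Under the hypothesis of (iii), each Fourier coefficient of $\bar m(t)$ with
$k\ne0$ is analytic for $t>0$ and nonzero near $t=0$. So the times at which one
of them vanishes form a countable set. By (i), $\nabla(\tilde K-K)*m(t_0)=0$.
For $t_0$ outside that set, this gives $\nabla\tilde K=\nabla K$.
\end{proof}

Formula \eqref{eq:expansion} explains why the pulse separates the equilibria of
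Theorem \ref{thm:example}. For both of them $mb=-\nabla\log s$, so the solvent
at rest sees only this product. The term of order $h^{3/2}$ measures the size
of the normal force separately.

\section{Outlook on possible extensions}
Our results concern uniqueness. Corollary \ref{cor:stab} carries no rate, and
Theorem \ref{thm:pulse} uses analytic continuation, so a reconstruction from
one edge is likely to be very sensitive to noise. The identities
\eqref{eq:two}, on the other hand, are obtained locally and do not use (A3).
This suggests that masks with many edges would be better suited to
computations.

The potential in Theorem \ref{thm:example} is anisotropic and built for the
purpose. We do not know whether such pairs of morphologies exist for radially
decreasing potentials. Nor do we know whether Theorem \ref{thm:generic} holds
for generic smooth data, or almost surely for the random data used in
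simulations.

Finally, a drying film loses solvent through its upper surface; see
\cite{CJMM} for a three-dimensional model. It would be useful to know whether a
pulse applied and observed only on that surface determines the morphology in
the bulk.

\begin{thebibliography}{99}
\bibitem{Angenent} S.~B. Angenent. Nonlinear analytic semiflows.
\emph{Proc. Roy. Soc. Edinburgh Sect. A}, 115:91--107, 1990.

\bibitem{BCGY} A.~Benabdallah, M.~Cristofol, P.~Gaitan, and M.~Yamamoto.
Inverse problem for a parabolic system with two components by measurements of
one component. arXiv:0809.1542.

\bibitem{CJMM} E.~N.~M. Cirillo, N.~J\"averg{\aa}rd, A.~Muntean, and
S.~A. Muntean. Boundary-driven anisotropic coarsening in conserved phase
separation. arXiv:2607.26920.

\bibitem{CGR} M.~Cristofol, P.~Gaitan, and H.~Ramoul. Inverse problems for two
by two reaction-diffusion system using a Carleman estimate with one
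observation. arXiv:math/0603484.

\bibitem{EPS} J.~Escher, J.~Pr\"uss, and G.~Simonett. A new approach to the
regularity of solutions for parabolic equations. In \emph{Evolution Equations}.
Dekker, 2003.

\bibitem{Henry} D.~Henry. \emph{Geometric Theory of Semilinear Parabolic
Equations}. Lecture Notes in Mathematics 840. Springer, 1981.

\bibitem{KM} A.~Kundu and A.~Muntean. Optimal control problem for a nonlinear
nonlocal evolution system describing an interacting ternary mixture with an
evaporating component: 2D case with bulk evaporation. arXiv:2605.01377.

\bibitem{LLL} Y.~Li, H.~Liu, and C.~W.~K. Lo. On inverse problems in
multi-population aggregation models. arXiv:2404.09837.

\bibitem{Loman} T.~E. Loman, Y.~Salmaniw, A.~Leon Villares, J.~A. Carrillo, and
R.~E. Baker. Learning functional components of PDEs from data using neural
networks. arXiv:2602.13174.

\bibitem{LCM} R.~Lyons, E.~N.~M. Cirillo, and A.~Muntean. Phase separation and
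morphology formation in interacting ternary mixtures under evaporation:
Well-posedness and numerical simulation of a non-local evolution system.
arXiv:2303.13981.

\bibitem{MM} R.~Marra and M.~Mourragui. Phase segregation dynamics for the
Blume--Capel model with Kac interaction. \emph{Stochastic Process. Appl.},
88:79--124, 2000.

\bibitem{NPR} R.~Nickl, G.~A. Pavliotis, and K.~Ray. Bayesian nonparametric
inference in McKean--Vlasov models. arXiv:2404.16742.

\bibitem{Sussmann} H.~J. Sussmann. Single-input observability of
continuous-time systems. \emph{Math. Systems Theory}, 12:371--393, 1979.
\end{thebibliography}

\end{document}
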